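# A short proof of the $O(n^4L)$ bound for Roos's version of Chubanov's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos proved that his version of Chubanov's method solves $Ax=0,\ x>0$ in $O(n^4L)$ arithmetic operations, where $A$ is a rational matrix of full row rank with $n$ columns and bit size $L$. We give a short, self-contained proof for the same algorithm. One application of the Cauchy–Schwarz inequality shows that every vector that yields no cut, when suitably scaled, lies in a box of side $2n^2$. This box defines a bounded potential that falls by at most $2n^2$ whenever a column is halved, and the theorem follows by adding up gains and losses. The original assumption that steps and rescalings involve only $O(1)$ indices is not needed.

**Keywords:** linear homogeneous systems; Chubanov's method; potential function; polynomial-time

## 1. Introduction

Our subject is the feasibility problem

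$$
\text{find } x\in\mathbf R^n \quad\text{such that}\quad Ax=0,\ \ x>0, \tag{1}
$$

for a rational $m\times n$ matrix $A$ of rank $m$, with $n\ge2$. The bit size $L$ is the total number of binary digits in the numerators and denominators of $A$. As in [9], time means the number of arithmetic operations and comparisons.

Chubanov [1] solves (1) by alternating a Basic Procedure with the halving of a column of $A$. Roos [9] introduced a sharper cut and a more general search direction, and called the resulting routines the Modified Basic Procedure (MBP) and the Modified Main Algorithm (MMA). His main result [9, Theorem 6.4] says that the MMA takes $O(n^4L)$ time. It assumes that the index sets $K$ and $J$, which define the steps and the rescalings, have size $O(1)$.

Two parts of his proof are laborious. The first bounds the length of one call of the MBP by means of a dual pair of auxiliary optimization problems [9, Lemma 4.2]. Kanoh and Yoshise [4, Section 1] report that the printed proof of that lemma is incorrect and has since been repaired.

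The second part lowers the total from $O(n^5L)$ to $O(n^4L)$, using Chubanov's idea of restarting from the last vector that gave no cut. The loss caused by rescaling is estimated only at such vectors, but many rescalings may occur in a row. Therefore Roos, following Chubanov, separates slow from fast iterations, groups them into runs, composes the rescalings between two runs, and rearranges the resulting sum [9, Lemmas 6.1–6.3].

The other analyses known to us do not give this theorem. Peña and Soheili [7,8] treat each call separately, which for the MBP would give $O(n^5L)$. Zhang Wei and Roos [11] reach $O(n^{4.5}L)$ with another Basic Procedure. Dadush, Végh and Zambelli [3] obtain $O((m^3n+mn^2)L)$ by a volume argument, for a different algorithm.

We replace the first part by Lemma 3.1 and the second by Lemma 5.1, each proved in a few lines. The main contribution is the potential in Lemma 5.1. Its loss under rescaling is bounded at *every* vector, so the order in which steps and rescalings occur is irrelevant. We need neither duality theory nor the comparison with Chubanov's cut in [9, Section 3], and $K$ and $J$ may have any size.

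Section 2 collects three standard facts, with proofs. Sections 3 and 4 describe the MBP and the MMA. The theorem is proved in Section 5, and Section 6 contains a closing remark.

## 2. Preliminaries

We write $\mathcal N_A$ and $\mathcal R_A$ for the null space and the row space of $A$, and $P_A$ for the orthogonal projection onto $\mathcal N_A$. Norms are Euclidean, $e_k$ is the $k$th unit vector, $\mathbf 1$ is the all-one vector, and $[a]^+=\max(a,0)$. Put

$$
\Delta=\{y\ge0:\ \mathbf 1^{\mathrm T}y=1\},\qquad X_A=\{x\in\mathcal N_A:\ 0\le x\le\mathbf 1\}.
$$

Given $y\in\Delta$, we always write $z=P_Ay$ and $v=y-z$, so that $v\in\mathcal R_A$. Roos's cut criterion is described by

$$
\operatorname{bound}_k(y)=\sum_{i=1}^n\left[\frac{-v_i}{v_k}\right]^+,\qquad
C(y)=\{k:\ v_k\ne0,\ \operatorname{bound}_k(y)\le\tfrac12\}.
$$

The vector $y$ is *cutting* if $C(y)\neq\emptyset$, and *non-cutting* otherwise. Given $z$, all of $C(y)$ can be found in $O(n)$ time, by first summing the positive and the negative entries of $v$ separately.

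**Lemma 2.1** (Roos [9]). *If $x\in X_A$ and $k\in C(y)$, then $x_k\le\frac12$.*

*Proof.* From $v^{\mathrm T}x=0$ we get $x_k=\sum_{i\ne k}(-v_i/v_k)\,x_i\le\operatorname{bound}_k(y)$. ∎

**Lemma 2.2** (cf. Khachiyan [5]). *Every positive coordinate of a vertex of $X_A$ is at least $2^{-L}$.*

*Proof.* Write the entries of $A$ as $p_{ij}/q_{ij}$ with $q_{ij}>0$, and multiply row $i$ by $\prod_jq_{ij}$. The row becomes integral, with absolute sum at most $\prod_jq_{ij}(1+|p_{ij}|)$. Hence every $m\times m$ minor is at most $2^L$ in absolute value. At a vertex, the columns with $0<x_j<1$ are independent, so they extend to a basis $B$. By Cramer's rule all coordinates are integer multiples of $1/\det B$. ∎

**Lemma 2.3.** *When one column of $A$ is halved, $P_A$ can be updated in $O(n^2)$ time.*

*Proof.* Halving column $j$ turns the null space into $E\mathcal N_A$, where $E=I+e_je_j^{\mathrm T}$. Write $P_A=UU^{\mathrm T}$ with $U^{\mathrm T}U=I$, and put $p=P_Ae_j$. Since $E^2=I+3e_je_j^{\mathrm T}$, the Sherman–Morrison formula gives the new projection as

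$$
EU(U^{\mathrm T}E^2U)^{-1}U^{\mathrm T}E=E\left(P_A-\frac{3pp^{\mathrm T}}{1+3p_j}\right)E. \qquad ∎
$$

## 3. Modified basic procedure

The next lemma contains all that we need to know about non-cutting vectors.

**Lemma 3.1.** *If $y\in\Delta$ is non-cutting, then $z\ne0$ and*

$$
\frac{y}{\|z\|^2}\le2n^2\,\mathbf 1,\qquad \frac1{\|z\|^2}\le\frac{20}{27}\,n^3. \tag{2}
$$

*Proof.* Let $R=\{i:v_i\ge0\}$ and $S=\{i:v_i<0\}$ have sizes $r$ and $s$, so $r+s=n$. Since $y^{\mathrm T}v=\|v\|^2\ge0$, the set $R$ is not empty.

Each $k\in R$ satisfies $v_k+2\sum_{i\in S}v_i\le0$. This is trivial if $v_k=0$, and it follows from $\operatorname{bound}_k(y)>\frac12$ if $v_k>0$. Substituting $v=y-z$ and applying Cauchy–Schwarz, we get

$$
y_k+2\sum_{i\in S}y_i\ \le\ z_k+2\sum_{i\in S}z_i\ \le\ \sqrt{4s+1}\,\|z\|=:\beta\qquad(k\in R).
$$

Every entry of $y$ occurs in at least one of these $r$ left-hand sides. Hence $\max(y)\le\beta$ and, by summing, $1\le r\beta$. In particular $z\neq 0$. The product of these two inequalities is

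$$
\max(y)\le r\beta^2=(4rs+r)\|z\|^2\le2n^2\|z\|^2 .
$$

Finally, $1\le r\beta$ says that $1/\|z\|^2\le r^2(4s+1)$. If $s=0$ this equals $n^2\le\frac{20}{27}n^3$. Otherwise it is at most $5r^2s$, and $r^2s\le\frac4{27}n^3$ by the arithmetic–geometric mean inequality. ∎

The first inequality in (2) is the one that drives Section 5. The second recovers Roos's bound $4n^3/5$, with a slightly smaller constant. The split by the sign of $v_i$ also occurs in his proof. We have not seen the repaired proof mentioned in [4], and claim no priority for the second inequality.

We now describe a step of the MBP. Let $y\in\Delta$ be non-cutting, and let $K\neq\emptyset$ satisfy $\sum_{k\in K}z_k\le0$. Put $e_K=\frac1{|K|}\sum_{k\in K}e_k$ and $p_K=P_Ae_K$. Then

$$
z^{\mathrm T}p_K=z^{\mathrm T}e_K\le0,\qquad \|p_K\|^2\le\|e_K\|^2=1/|K|. \tag{3}
$$

A *step* replaces $y$ and $z$ by

$$
\tilde y=\alpha y+(1-\alpha)e_K,\qquad \tilde z=\alpha z+(1-\alpha)p_K,\qquad
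\alpha=\frac{p_K^{\mathrm T}(p_K-z)}{\|p_K-z\|^2}. \tag{4}
$$

By (3) and $z\neq0$, the number $\alpha$ is well defined and lies in $[0,1]$, so $\tilde y\in\Delta$. It makes $\tilde z=P_A\tilde y$ the shortest vector on the line through $z$ and $p_K$.

The following estimate is [9, Lemma 4.1]. We prove it by the usual perceptron computation [6].

**Lemma 3.2.** *If $\tilde z\ne0$, then $1/\|\tilde z\|^2\ge1/\|z\|^2+|K|$.*

*Proof.* With $t=1/\|z\|^2$, the minimality of $\tilde z$ and (3) give

$$
\|\tilde z\|^2\le\left\|\frac{tz+|K|\,p_K}{t+|K|}\right\|^2\le\frac{t+|K|}{(t+|K|)^2}=\frac1{t+|K|}. \qquad ∎
$$

**Algorithm 1: MBP$(P_A,y)$**

1. Set $z=P_Ay$ and $\bar y=0$.
2. While $y$ is non-cutting:
   - If $z>0$, return case 1 with the vector $z$.
   - Choose $K\ne\emptyset$ with $\sum_{k\in K}z_k\le0$.
   - If $p_K>0$, return case 1 with the vector $p_K$.
   - If $p_K=0$, return case 2 with the vector $e_K$.
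   - Set $\bar y=y$ and make the step (4).
3. Choose a non-empty $J\subseteq C(y)$, and return case 0 with $y$, $\bar y$ and $J$.

The loop in [9] also tests whether $z=0$. We omit this test because, by Lemma 3.1, it never succeeds. The sets $K$ and $J$ may be chosen by any rule that takes $O(n)$ time. Examples are single indices, or $K=\{k:z_k\le0\}$ and $J=C(y)$. An iteration of the loop costs $O(n|K|)$, since $p_K$ is the average of $|K|$ columns of $P_A$.

**Theorem 3.3.** *For $y\in\Delta$, the MBP makes at most $\frac{20}{27}n^3$ iterations.*

*Proof.* Initially $\|z\|\le\|y\|\le1$. So at the start of iteration $i$ we have $i\le1/\|z\|^2\le\frac{20}{27}n^3$, by Lemmas 3.2 and 3.1. ∎

## 4. Modified main algorithm

From now on $A_0$ is the input matrix and $A$ is its current rescaled version. Fix a lower bound $\tau\in(0,1]$ for the positive coordinates of the vertices of $X_{A_0}$, with $\log_2(1/\tau)=O(L)$. By Lemma 2.2 one may take $\tau=2^{-L}$. Let $D_J$ be the diagonal matrix with diagonal entries $\frac12$ on $J$ and $1$ elsewhere.

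**Algorithm 2: MMA$(A_0,\tau)$**

Set $A=A_0$, $d=\mathbf 1$ and $y=\mathbf 1/n$, and compute $P_A$. Then repeat the following.

1. Call MBP$(P_A,y)$.
2. In case 1, with returned vector $w$, stop with $x=\operatorname{diag}(d)\,w$. In case 2, stop with "infeasible".
3. Set $d=D_Jd$. If $\min(d)<\tau$, stop with "infeasible".
4. If $\bar y\ne0$, set $y=\bar y$. This undoes the last step of the call.
5. *Rescale:* set $A=AD_J$ and $y=D_Jy/\mathbf 1^{\mathrm T}D_Jy$, and update $P_A$ by Lemma 2.3.

Let $H$ be the sum of $|J|$ over the whole run.

**Lemma 4.1.** *We have $H\le n(1+\log_2(1/\tau))=O(nL)$. The MMA stops after at most $H+1$ calls, and its answer is correct.*

*Proof.* An entry of $d$ is halved only while it is at least $\tau$, which bounds $H$. Every call but the last adds at least $1$ to $H$.

At each call $A=A_0\operatorname{diag}(d)$, so case 1 gives a solution of (1). In case 2 the vector $e_K\in\Delta$ is orthogonal to $\mathcal N_A$. Then neither $\mathcal N_A$ nor $\mathcal N_{A_0}$ contains a positive vector.

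For the remaining exit, we claim that $x\le d$ holds throughout for all $x\in X_{A_0}$. This is true initially. If it is true at a call, then $\operatorname{diag}(d)^{-1}x\in X_A$, and Lemma 2.1 gives $x_j\le d_j/2$ for $j\in J$. This proves the claim. So if $d_j<\tau$, then $x_j$ vanishes at every vertex of $X_{A_0}$, hence on all of $X_{A_0}$, and (1) is infeasible. ∎

## 5. Complexity analysis

The merit function of [9] is $1/\|z\|^2$. At a cutting vector, one halving can lower it by an arbitrary amount. For $A=(1,\ \varepsilon)$, $y=e_1$ and $J=\{1\}$, it drops from $1+\varepsilon^{-2}$ to $1+\varepsilon^{-2}/4$.

To avoid this, observe that for $y\in\Delta$ with $z\ne0$,

$$
\frac1{\|z\|^2}=\max_{t\ge0}\ \bigl(2t-t^2\|z\|^2\bigr)=\max\bigl\{2\cdot\mathbf 1^{\mathrm T}u-\|P_Au\|^2:\ u=ty,\ t\ge0\bigr\}, \tag{5}
$$

with the maximum attained at $u=y/\|z\|^2$. We add the box of Lemma 3.1 as a constraint, and define

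$$
\Phi(A,y)=\max\bigl\{2\cdot\mathbf 1^{\mathrm T}u-\|P_Au\|^2:\ u=ty,\ t\ge0,\ u\le2n^2\,\mathbf 1\bigr\}.
$$

This makes sense for every non-zero $y\ge0$, and it does not change when $y$ is normalized. The algorithm never computes it.

Maximizing such a quadratic over a box is familiar from the dual of the soft-margin support vector machine [2], and dual objectives serve as progress measures for perceptron-type methods in [10]. The norm inequality used for part (c) below appears in the proof of [9, Lemma 6.1], which is modelled on [1].

**Lemma 5.1.** *Let $y\in\Delta$, and let $J$ be any set of indices.*

(a) $0\le\Phi(A,y)\le4n^3$.

(b) *If $y$ is non-cutting, then $\Phi(A,y)=1/\|z\|^2$.*

(c) $\Phi(AD_J,D_Jy)\ge\Phi(A,y)-2n^2|J|$.

*Proof.* (a) The vector $u=0$ is admissible, and $2\cdot\mathbf 1^{\mathrm T}u\le4n^3$ on the box.

(b) By Lemma 3.1, the maximizer in (5) lies in the box.

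(c) Let $u$ attain $\Phi(A,y)$, and write $D=D_J$. Since $Du\le u$, the vector $Du$ is admissible for $\Phi(AD,Dy)$. Its linear term is

$$
2\cdot\mathbf 1^{\mathrm T}Du=2\cdot\mathbf 1^{\mathrm T}u-\sum_{j\in J}u_j\ \ge\ 2\cdot\mathbf 1^{\mathrm T}u-2n^2|J|.
$$

As $\mathcal R_{AD}=D\mathcal R_A$ and $D$ does not increase distances, we also have

$$
\|P_{AD}Du\|=\operatorname{dist}(Du,D\mathcal R_A)\le\operatorname{dist}(u,\mathcal R_A)=\|P_Au\|. \qquad ∎
$$

**Theorem 5.2.** *The MMA solves (1), or correctly reports that it is infeasible, in $O(n^4L)$ arithmetic operations. This holds for sets $K$ and $J$ of any size, each chosen in $O(n)$ time.*

*Proof.* Correctness is part of Lemma 4.1. Call a step *kept* if it produces a non-cutting vector. Any other step ends its call, and the MMA then undoes it or stops. So the pair $(A,y)$ evolves by kept steps and rescalings only.

A kept step joins two non-cutting vectors, so it raises $\Phi$ by at least $|K|$, by Lemmas 3.2 and 5.1(b). A rescaling lowers $\Phi$ by at most $2n^2|J|$, by Lemma 5.1(c). Since $\Phi$ stays in $[0,4n^3]$,

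$$
\sum_{\text{kept steps}}|K|\ \le\ 4n^3+2n^2H. \tag{6}
$$

The iterations that make a kept step therefore cost $O(n^4+n^3H)$ in total. Each of the at most $H+1$ calls contains at most one other iteration. That iteration and the rest of the call cost $O(n^2)$. Computing $P_{A_0}=I-A_0^{\mathrm T}(A_0A_0^{\mathrm T})^{-1}A_0$ costs $O(n^3)$, and the rescalings cost $O(n^2H)$ by Lemma 2.3. As $H=O(nL)$, the total is $O(n^4L)$. ∎

## 6. Conclusion

The $O(n^4L)$ bound is a balance for a single bounded potential: a kept step gains at least $|K|$, and a halved column loses at most $2n^2$.

Roos [9, Section 8] suggested that a large average size of $K$ might lead to a better iteration bound. Inequality (6) quantifies this. If the kept steps use sets of average size $\kappa$, then the MBP makes $O(n^3L/\kappa)$ iterations over the whole run. This does not improve the time bound, because forming $p_K$ costs $O(n|K|)$, and we prove nothing about how large $\kappa$ actually is.

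## References

[1] S. Chubanov, *A polynomial projection algorithm for linear feasibility problems*, Math. Program. 153 (2015), pp. 687–713.

[2] C. Cortes and V. Vapnik, *Support-vector networks*, Mach. Learn. 20 (1995), pp. 273–297.

[3] D. Dadush, L.A. Végh, and G. Zambelli, *Rescaling algorithms for linear conic feasibility*, arXiv:1611.06427.

[4] S. Kanoh and A. Yoshise, *A new extension of Chubanov's method to symmetric cones*, arXiv:2110.09854.

[5] L.G. Khachiyan, *A polynomial algorithm in linear programming*, Dokl. Akad. Nauk SSSR 244 (1979), pp. 1093–1096.

[6] A.B.J. Novikoff, *On convergence proofs on perceptrons*, in Proc. Symposium on the Mathematical Theory of Automata, Vol. 12, 1962, pp. 615–622.

[7] J. Peña and N. Soheili, *Solving conic systems via projection and rescaling*, arXiv:1512.06154.

[8] J. Peña and N. Soheili, *Projection and rescaling algorithm for finding maximum support solutions to polyhedral conic systems*, arXiv:2003.08911.

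[9] K. Roos, *An improved version of Chubanov's method for solving a homogeneous feasibility problem*, Optim. Methods Softw. 33 (2018), pp. 26–44.

[10] S. Shalev-Shwartz and Y. Singer, *A primal-dual perspective of online learning algorithms*, Mach. Learn. 69 (2007), pp. 115–142.

[11] Zhang Wei and K. Roos, *Using Nemirovski's Mirror-Prox method as Basic Procedure in Chubanov's method for solving homogeneous feasibility problems*, Optimization Online, 2018/04/6559.
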